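# Lipschitz Policies in Decentralized Multi-Agent Reinforcement Learning: Polynomial for Two Agents, Exponential for Three, Uncomputable for Four

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust multi-agent reinforcement learning (MARL) often penalizes the Lipschitz constant of each agent's policy. The justification is that a smooth environment has a smooth, near-optimal policy. That guarantee concerns a controller that reads the whole state, whereas deployed agents read local observations. We determine what happens when the state consists of angles and each agent observes fixed integer combinations of them. The Lipschitz constant needed for an $\eta$-optimal policy is at most polynomial in $1/\eta$ for two agents. For three agents it is $\exp(\eta^{-\Theta(1)})$ in the worst case. For four agents it is finite, but can grow faster than every computable function. The last result holds in a one-step game with four uniform angles, fixed sensors and fixed finite action sets. In that setting, approximating the optimal value within an absolute constant is undecidable, and no computable bound exists on the sensor precision or network size needed for near-optimal play.

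## 1 Introduction

A policy with a small Lipschitz constant changes little when its input is perturbed. Bukharin et al. (2023) build the ERNIE framework for robust MARL on this fact. They show that a smooth environment has an $\eta$-optimal policy with Lipschitz constant of order $|\mathcal A|\log|\mathcal A|/\eta$, and that wide networks can approximate smooth targets. They pass to MARL by taking joint states and joint actions.

The resulting policy is centralized. ERNIE itself regularizes one policy per agent, and each of these sees only a local observation. The question behind the method therefore remains: *how smooth can near-optimal decentralized policies be in a smooth environment?*

We answer this question for angular sensors, which report quantities such as headings and relative phases.

**Theory.** The answer is polynomial for two agents, exponential for three and uncomputable for four. The lower bounds use no dynamics, and the agents' observations jointly determine the state. The difficulty comes from decentralization alone.

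**Method.** A policy on a circle can store an arbitrarily large integer as its frequency of oscillation. A reward for three agents can check linear equations between such integers. We show that a reward for four agents can check quadratic equations, at a precision that does not depend on the size of the integers. Near-optimal play then requires solving a Diophantine system, and the policy must oscillate as fast as the solution is large.

**Extension to Markov dynamics.** The upper bounds hold for history-dependent policies over any fixed horizon when the transition densities are Lipschitz. Within this sensor class, undecidability begins exactly at four agents.

**Contributions.** We prove (1) the three growth regimes, (2) undecidability with a constant gap for one-step smooth teams, (3) uncomputable lower bounds on sensor precision and network size, and (4) computability of the value for at most three agents.

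## 2 Background

Write $\mathbb T=\mathbb R/\mathbb Z$ and $e(x)=\exp(2\pi i x)$. Tori carry the quotient Euclidean metric and the uniform measure. For a vector $x$, let $\|x\|_{\mathbb T}$ be the largest distance from a coordinate of $x$ to the nearest integer.

• **Cooperative games with angular sensors.** An *architecture* consists of a state space $\mathbb T^d$, integer matrices $C_i\in\mathbb Z^{d_i\times d}$ of rank $d_i$, and finite action sets $\mathcal A_i$, for $i=1,\dots,N$. The state $s$ is uniform. Agent $i$ observes $C_is\in\mathbb T^{d_i}$ and draws its action from a measurable policy $\pi_i(\cdot|C_is)$. For a common reward $r(s,a)\in[0,1]$, put
$$
J(\pi)=\int\sum_a r(s,a)\prod_i\pi_i(a_i|C_is)\,ds,\qquad J^*=\sup_\pi J(\pi).
$$

Repeating this game with fresh states gives a discounted Markov game with expected return $J/(1-\gamma)$. If $r$ is $L_r$-Lipschitz in $s$, that game is $(L_r,0)$-smooth in the terminology of Bukharin et al. Memory and shared randomness do not increase its value, since conditioning on the past and on the shared seed leaves a policy of the form above.

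• **Robust RL and MARL.** Smoothness regularization and observation attacks were studied for one agent by Shen et al. (2020) and Zhang et al. (2020). Han et al. (2022) study separate attacks on several agents. Epasto et al. (2020) determine optimal trade-offs between accuracy and smoothness for centralized soft-max rules.

• **Complexity of decentralized control.** Papadimitriou and Tsitsiklis (1986) transfer the NP-hardness of finite team problems to continuous ones. Finite-horizon problems with finitely many states and observations are NEXP-complete (Bernstein et al., 2002). The undecidability results of Madani et al. (2003) use unbounded horizons, and those of Ji et al. (2020) use entanglement.

Saldi et al. (2017) prove that continuous and quantized policies approach the team optimum under mild assumptions, and note that Lipschitz bounds would supply rates. Our results show that no computable rate exists in that generality. We know of no earlier undecidability result for approximating the value of a classical one-step smooth team.

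• **Sources of the techniques.** Linearity testing is due to Blum et al. (1993), with a Fourier analysis by Bellare et al. (1996). Arora et al. (1998) use it to check quadratic equations over finite fields. The cocycle averaging in Lemma 1 follows Kazhdan (1982). Our winning policies are bracket quadratics of the kind used in quadratic Fourier analysis (Green and Tao, 2008). Čadek et al. (2014) use skew-symmetric Diophantine equations to prove that extending continuous maps is undecidable. We use equations of the same type, but must handle discontinuous policies that fail on a constant fraction of states. The three-agent upper bound adapts the idea of smoothing a function and transplanting its large frequencies (Croot, 2008; Candela and Sisask, 2011).

## 3 From Local Observations to Uncomputable Smoothness

This section states the results. Proofs are in Appendix A.

**Definition 1.** A policy is *$L$-smooth* if $\|\pi_i(\cdot|o)-\pi_i(\cdot|o')\|_1\le L\,\mathrm{dist}(o,o')$ for all $i,o,o'$. For a fixed architecture and $0<\eta<1$, let $\Lambda(\eta)$ be the infimum of the $L$ such that every $1$-Lipschitz reward admits an $L$-smooth policy with $J(\pi)\ge J^*-\eta$.

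• **Existence of smooth and nearly optimal policies.** Such policies always exist. Their smoothness depends sharply on the number of agents.

**Theorem 1.** *For every architecture, $\Lambda(\eta)$ is finite. With $K$ computable from the architecture, the following hold.*

*(a) If $N\le2$, then $\Lambda(\eta)\le K\eta^{-K}$.*

*(b) If $N=3$, then $\Lambda(\eta)\le\exp(K\eta^{-K})$. Some three-agent architecture has $\Lambda(\eta)\ge\exp(c\eta^{-1/4})$ for a constant $c>0$ and all small $\eta$.*

*(c) There is a four-agent architecture, with state $(z,z')\in\mathbb T^2\times\mathbb T^2$ and observations*
$$
z,\qquad z',\qquad z+z',\qquad z-z', \tag{1}
$$
*such that for every computable $g:\mathbb N\to\mathbb N$, we have $\Lambda(1/n)>g(n)$ for all large $n$.*

• **From smooth rewards to undecidable values.** Part (c) follows from a stronger statement. It bounds the *average* smoothness of the first agent,
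$$
\bar L(\pi_1)=\sup_{j\in\{1,2\},\,t>0}\frac1t\int_{\mathbb T^2}\|\pi_1(\cdot|z+t\mathbf e_j)-\pi_1(\cdot|z)\|_1\,dz,
$$
where $\mathbf e_j$ is a coordinate vector. An $L$-smooth policy has $\bar L(\pi_1)\le L$.

**Theorem 2.** *There are finite action sets for the sensors (1), a computable sequence of rewards $(r_p)_{p\ge1}$, and numbers $H(p)\in\mathbb N\cup\{\infty\}$ with the following properties. Each $r_p$ is $10^6p$-Lipschitz and piecewise affine with rational coefficients.*

*(i) The halting problem reduces to deciding whether $H(p)<\infty$. For every computable $g$ and all large $n$, some $p\le n$ has $g(n)<H(p)<\infty$.*

*(ii) If $H(p)<\infty$, then a deterministic policy achieves $J=1$ for $r_p$.*

*(iii) If a policy achieves $J\ge0.998$ for $r_p$, then $H(p)<\infty$ and $\bar L(\pi_1)\ge H(p)$.*

**Corollary 3.** *No algorithm takes $p$ and returns the optimal value for $r_p$ with error below $10^{-3}$. Moreover, there is a single four-agent game with a computable $1$-Lipschitz reward whose optimal value is not a computable real number.*

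For comparison, the centralized value is $\int\max_a r(s,a)\,ds$, which numerical integration computes to any accuracy.

• **Robustness against observation noise.** If each observation moves by at most $\epsilon$, an $L$-smooth policy loses at most $NL\epsilon$. Theorem 1 therefore gives near-optimal policies that tolerate inverse-polynomial perturbations for two agents, and inverse-exponential perturbations for three. For four agents no computable tolerance is possible, however the policy is trained.

**Corollary 4.** *Suppose $H(p)<\infty$ and $\epsilon>2/H(p)$. Add independent noise, uniform on $[-\epsilon/2,\epsilon/2]^2$, to the first agent's observation. Then the optimal value for $r_p$ falls from $1$ to at most $0.998$, even for policies designed for this noise.*

• **Markov dynamics with at most three agents.** The positive results extend beyond independent states.

**Theorem 5.** *Fix an architecture with $N\le3$ and a horizon $T$. Suppose that the initial density, the transition densities and the reward are bounded by $L\ge1$ and are $L$-Lipschitz in their state arguments. Then there is an $\eta$-optimal history-dependent policy in which the law of each agent's action sequence is a Lipschitz function of its observation sequence. The constant is at most $K(L/\eta)^K$ for $N\le2$, and at most $\exp(K(L/\eta)^K)$ for $N=3$. Here $K$ is computable from the architecture and $T$.*

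*For computable data, the finite-horizon and discounted optimal values can be computed to any accuracy.*

**Remark 1 (The loss can be almost total).** Let $n$ disjoint teams play independent copies of the game in Theorem 2, and multiply their rewards. Values multiply, so $0.998$ becomes $0.998^n$. With a large enough fixed number of agents, it is thus undecidable whether the value is $1$ or at most $0.01$. When the value is $1$, every $L$-smooth policy with $L<H(p)$ still earns at most $0.01$.

**Remark 2 (Binary actions and polynomial sensors).** Each agent can be replaced by a fixed number of agents with the same sensor, each choosing one bit of the action. This preserves the deterministic policies, and hence $J^*$. If angles are represented by their cosines and sines, the sensors (1) are polynomials of degree at most two.

**Remark 3 (Switching sensors).** Two agents suffice for undecidability if a sensor may switch. Let one agent see $(z,z')$ and propose $(a_1,\dots,a_4)$. Let the other privately see a uniform index $j$ together with the $j$th observation in (1). Pay $r_p$ if the second agent outputs $a_j$, and zero otherwise. A perfect four-agent policy gives value $1$. Conversely, if the pair earns $1-\beta$, a union bound shows that the second agent's four conditional policies earn at least $1-5\beta$ in the original game.

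## 4 Network Size

Wide networks approximate targets of bounded Sobolev norm with controlled Lipschitz constant (Bukharin et al., 2023). One might hope that depth or large weights would also give compact representations of the policies in Theorem 2. They cannot do so within any computable bound.

**Theorem 6.** *Let $\pi_1$ be the softmax of a ReLU network with input $z\in[0,1)^2$ and $n$ hidden units, of any depth and with arbitrary real weights. If $J(\pi)\ge0.998$ for $r_p$, then*
$$
n\ge\log_2\frac{H(p)}{4|\mathcal A_1|}.
$$

By Theorem 2(i), no computable function of $p$ bounds the required size on the instances of value $1$.

## 5 Method

We now construct the rewards of Theorem 2. Throughout, $\delta=10^{-6}$ and $\rho=1/500$.

### 5.1 Diophantine Equations as Symmetry Conditions

Fix a standard numbering of programs. Let $\mathcal H$ be the set of $p=2^j(2m+1)$, with $j,m\ge0$, such that program $j$ halts on input $p$ with output $0$. This set is computably enumerable.

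By the Davis–Putnam–Robinson–Matiyasevich theorem (Matiyasevich, 1993), every computably enumerable set is the set of parameters for which a fixed integer polynomial has an integer zero. Introduce a variable for each intermediate result in evaluating that polynomial. This gives a fixed system in $x_1,\dots,x_l$ with equations of the forms
$$
x_a=1,\qquad x_a+x_b=x_c,\qquad x_ax_b=x_c. \tag{2}
$$
It has an integer solution with $x_1=p$ exactly when $p\in\mathcal H$. Define $H(p)$ as the minimum of $\max_a|x_a|$ over such solutions, with $H(p)=\infty$ if there are none.

Put $k=2l+2$. Consider $M\in\mathbb Z^{k\times2}$ with rows $I_1,I_2,X_1,\dots,X_l,Y_1,\dots,Y_l$. Call $M$ *anchored* if its first three rows are $(1,0),(0,1),(p,0)$. Write $[X,Y]$ for the determinant of two rows. For anchored $M$, the equations
$$
[I_1,X_a]=0,\qquad [Y_a,I_2]=0,\qquad [X_a,I_2]=[I_1,Y_a]
$$
say that $X_a=(x_a,0)$ and $Y_a=(0,x_a)$ for an integer $x_a$. The equations (2) then become
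$$
[X_a,I_2]=[I_1,I_2],\qquad [X_a,I_2]+[X_b,I_2]=[X_c,I_2],\qquad [X_a,Y_b]=[X_c,I_2].
$$

Double each of these determinant equations and write it as $\sum_{\alpha,\beta}B_{\alpha\beta}[M_\alpha,M_\beta]=0$. The left side equals $(M^\top BM)_{12}-(M^\top BM)_{21}$. We obtain a fixed finite family $\mathcal B$ of matrices with even entries and $\sum|B_{\alpha\beta}|\le6$, with the following property.

**(S)** Solutions of (2) with $x_1=p$ correspond to anchored matrices $M$ for which $M^\top BM$ is symmetric for every $B\in\mathcal B$. Each $x_a$ is an entry of $M$.

### 5.2 The Reward

Let $\Gamma$ be the set of multiples of $\delta/3$ in $[0,1)$. Agent $i$ plays a vector $u_i\in\Gamma^k$ and numbers $w_i^B\in\Gamma$, one for each $B\in\mathcal B$.

The *linear test* requires
$$
\|u_1+u_2-u_3\|_{\mathbb T}\le\delta,\qquad \|u_1-u_2-u_4\|_{\mathbb T}\le\delta. \tag{3}
$$
If it passes, let the *carries* $c_+$ and $c_-$ be the integer vectors nearest to $u_1+u_2-u_3$ and $u_1-u_2-u_4$. Their entries have absolute value at most $2$.

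The *carry test* requires, for every $B\in\mathcal B$,
$$
\big\|w_3^B+w_4^B-w_1^B-w_2^B-c_+^\top Bu_3-c_-^\top Bu_4\big\|_{\mathbb T}\le5\delta. \tag{4}
$$

If either test fails, $r_p=0$. Otherwise,
$$
r_p=\min\Big\{1,\ \big(2-\delta^{-1}\|(u_{1,1},u_{1,2},u_{1,3})-(z_1,z_2,pz_1)\|_{\mathbb T}\big)_+\Big\}. \tag{5}
$$
Only (5) depends on the state, so $r_p$ is $p/\delta$-Lipschitz.

The linear test forces $u_1\approx Mz+b$ for an integer matrix $M$, and (5) anchors $M$. The carry test can be passed with high probability only if every $M^\top BM$ is symmetric. An antisymmetric part would obstruct a consistent choice of $w_i^B$ around the torus. Lemma 2 makes this precise.

## 6 Discussion

Smoothness of the environment does not by itself justify a Lipschitz constraint on decentralized policies. Any quantitative guarantee must also use the information structure, as Theorem 5 does. Our lower bounds concern worst-case rewards and very large constants, and they compare against the optimum with noiseless sensors. They do not conflict with the empirical success of adversarial regularization.

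Two questions remain open here. One is the optimal power of $1/\eta$ in the three-agent exponent. The other is whether undecidability persists for real linear observations of a Gaussian state. Our proof uses the fact that angles wrap around.

## A Proofs

### A.1 Two Lemmas

A *randomized map* is a measurable function of its input and of an independent private seed.

**Lemma 1.** *Let $f_1,f_2,f_3:\mathbb T^m\to\mathbb T^k$ be randomized maps such that, for independent uniform $z,z'$,*
$$
\Pr\big[\|f_1(z)+f_2(z')-f_3(z+z')\|_{\mathbb T}\le\delta\big]\ge1-\rho.
$$
*Then there are $M\in\mathbb Z^{k\times m}$ and $b_1,b_3\in\mathbb R^k$ with*
$$
\Pr[\|f_1(z)-Mz-b_1\|_{\mathbb T}\le12\delta]\ge1-2\rho,
$$
$$
\Pr[\|f_3(z)-Mz-b_3\|_{\mathbb T}\le13\delta]\ge1-3\rho.
$$

*Proof.* Fix $h$, and let $z,y$ be independent and uniform. Apply the hypothesis at $(z,y-z)$ and at $(z+h,y-z)$, with the same draw of $f_2(y-z)$ and fresh draws otherwise. With probability at least $1-2\rho$, the increment $f_1(z+h)-f_1(z)$ is within $2\delta$ of $f_3(y+h)-f_3(y)$.

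These two increments are independent. Hence some point of a fixed finite $\delta$-net of $\mathbb T^k$ is within $3\delta$ of the first increment with probability at least $1-2\rho$. Let $\phi(h)$ be the first such point. The map $\phi$ is measurable.

Draw $f_1$ independently at $z$, $z+h$ and $z+h+h'$. Since $6\rho<1$, the three increment estimates hold together with positive probability. So $\phi(h)+\phi(h')-\phi(h+h')$ has a representative $\kappa(h,h')\in[-9\delta,9\delta]^k$. The identity
$$
\kappa(h,h')+\kappa(h+h',h'')=\kappa(h,h'+h'')+\kappa(h',h'')
$$
holds modulo $1$. It therefore holds in $\mathbb R^k$, because $36\delta<1$.

Put $t(h)=\int\kappa(h,h'')\,dh''$. Integrating the identity gives $\kappa(h,h')=t(h)+t(h')-t(h+h')$. Thus $\phi-t$ is a measurable homomorphism of tori, and so equals $h\mapsto Mh$ for an integer matrix $M$.

For every $h$, the increment $f_1(z+h)-f_1(z)$ is now within $12\delta$ of $Mh$ with probability at least $1-2\rho$. Take $h$ uniform and fix a best choice of $z$ and of the draw $f_1(z)$. This gives $b_1$.

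With probability at least $1-3\rho$, the value $f_3(z+z')$ is then within $13\delta$ of $Mz+b_1+f_2(z')$. Fixing $z'$ and the draw $f_2(z')$ gives $b_3$. ∎

We use two simple facts alongside this lemma.

**(U)** If two affine maps with integer matrices are within $100\delta$ with probability at least $1/2$, then their matrices agree. Indeed, $\xi\cdot z+b$ is uniform on $\mathbb T$ for every nonzero integer vector $\xi$.

**(V)** In Lemma 1, suppose $M_{\alpha j}\ne0$, and put $t=1/(2|M_{\alpha j}|)$. Then the laws of $f_1(z)$ and $f_1(z+t\mathbf e_j)$ have average $\ell_1$ distance at least $2(1-4\rho)\ge1$. Indeed, their $\alpha$th coordinates lie in antipodal arcs of radius $12\delta$, each with average probability at least $1-2\rho$.

The next lemma is the main step. Its constant does not depend on $A$.

**Lemma 2.** *Let $A\in\mathbb Z^{2\times2}$ and $(\lambda_1,\dots,\lambda_4)=(2,2,1,1)$. Let $F_1,\dots,F_4:\mathbb R^2\to\mathbb C$ be measurable and of modulus one, with*
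$$
F_i(y+v)=c_{i,v}\,e(-\lambda_iv^\top Ay)\,F_i(y)\qquad(v\in\mathbb Z^2) \tag{6}
$$
*for constants $c_{i,v}$. Suppose that*
$$
E(z,z')=F_3(z+z')F_4(z-z')\overline{F_1(z)F_2(z')}
$$
*is $\mathbb Z^4$-periodic and that $\|E-1\|_{L^2(\mathbb T^4)}\le\tau:=1/\sqrt{20}$. Then $A$ is symmetric.*

*Proof.* For $h\in\mathbb R^2$ define
$$
G^h(y)=F_3(y+h)\overline{F_3(y)}\,e(y^\top Ah),
$$
$$
G_i^h(y)=F_i(y+h/2)\overline{F_i(y)}\,e(y^\top Ah)\qquad(i=1,2).
$$
By (6), all three functions are $\mathbb Z^2$-periodic. Shifting both $z$ and $z'$ by $h/2$ leaves $z-z'$ unchanged, so
$$
G^h(z+z')\overline{G_1^h(z)G_2^h(z')}=E(z+h/2,z'+h/2)\overline{E(z,z')}.
$$
The right side has modulus one and lies within $2\tau$ of $1$ in $L^2$. Its integral therefore has real part at least $1-2\tau^2$. By Fourier expansion, Cauchy–Schwarz and Parseval,
$$
1-2\tau^2\le\sum_\xi\big|\widehat{G^h}(\xi)\,\widehat{G_1^h}(\xi)\,\widehat{G_2^h}(\xi)\big|\le\max_\xi|\widehat{G^h}(\xi)|.
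$$
Hence for *every* $h$ there is $\xi(h)\in\mathbb Z^2$ such that $G^h$ is within $2\tau$, in $L^2$, of a unimodular multiple of $e(\xi(h)\cdot y)$.

Directly from the definition,
$$
G^h(y+h')\,G^{h'}(y)=e(h'^\top Ah)\,G^{h+h'}(y).
$$
So unimodular multiples of the characters with frequencies $\xi(h)+\xi(h')$ and $\xi(h+h')$ are within $6\tau<\sqrt2$ of each other. Distinct characters are orthogonal, so $\xi(h+h')=\xi(h)+\xi(h')$. The integer vector $\xi(h)=n\xi(h/n)$ is then divisible by every $n$. Thus $\xi\equiv0$.

For $v\in\mathbb Z^2$, however, (6) gives $G^v(y)=c_{3,v}\,e(y^\top(A-A^\top)v)$. It follows that $(A-A^\top)v=\xi(v)=0$ for all $v\in\mathbb Z^2$. ∎

### A.2 Proof of Theorem 2

**Part (i).** Given a machine, let $j$ be a program that ignores its input, runs the machine, and then outputs $0$. The machine halts exactly when $H(2^j)<\infty$.

Now let $g$ be computable. We may assume that it is nondecreasing. A finite search decides whether $H(p)\le g(3p)$. Let program $j$ output $1$ on input $p$ if this holds, and $0$ otherwise.

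Take $p=2^j(2m+1)$. If $H(p)\le g(3p)$, then $p\in\mathcal H$, so program $j$ outputs $0$, a contradiction. Hence the program outputs $0$, and $g(3p)<H(p)<\infty$. For every $n\ge2^j$, some such $p$ lies in $(n/3,n]$.

**Part (ii).** Take $M$ as in (S). Fix $B\in\mathcal B$. The matrix $A=M^\top BM$ is symmetric and has even entries. For $y\in\mathbb R^2$ put
$$
P(y)=\lfloor My\rfloor,\qquad W(y)=P(y)^\top BMy-\tfrac12y^\top Ay.
$$
For $v\in\mathbb Z^2$, symmetry gives
$$
W(y+v)-W(y)=P(y)^\top BMv+\tfrac12v^\top Av\in\mathbb Z.
$$
So $W\bmod1$ is a function on $\mathbb T^2$.

On observing $y$, agent $i$ plays the fractional parts $u_i=\{My\}$ and $w_i^B=\{\lambda_iW(y)\}$, rounded down to $\Gamma$. The $\lambda_i$ are those of Lemma 2. Test (3) passes, with
$$
c_\pm=P(z\pm z')-P(z)\mp P(z')\in\{-1,0,1\}^k.
$$
Substitute $P(z\pm z')=P(z)\pm P(z')+c_\pm$ into the definition of $W$. This gives
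$$
W(z+z')+W(z-z')-2W(z)-2W(z')=c_+^\top BM(z+z')+c_-^\top BM(z-z').
$$
Thus the expression in (4) is an integer before rounding. Rounding changes it by at most $(2+6+6)\delta/3<5\delta$. Finally, (5) equals $1$.

**Part (iii).** Suppose $J(\pi)\ge1-\rho$. Then $r_p>0$ with probability at least $1-\rho$. Apply Lemma 1 to $u_1,u_2,u_3$ to obtain $M,b_1,b_3$. By (5) and (U), $M$ is anchored.

Set $b_2=b_3-b_1$ and $b_4=b_1-b_2$, and put $U_i(y)=My+b_i$ for $y\in\mathbb R^2$. When arguments are omitted, the indices $1,2,3,4$ refer to $z,z',z+z',z-z'$, for real lifts of $z$ and $z'$. Then $U_3=U_1+U_2$ and $U_4=U_1-U_2$.

Let $\mathcal G$ be the event that
$$
r_p>0,\qquad \|u_1-U_1\|_{\mathbb T}\le12\delta,\qquad \|u_3-U_3\|_{\mathbb T}\le13\delta.
$$
It has probability at least $1-6\rho$. Fix the private seeds so that this remains true. All actions are now deterministic periodic functions of the observations. On $\mathcal G$, test (3) also gives $\|u_2-U_2\|_{\mathbb T}\le26\delta$ and $\|u_4-U_4\|_{\mathbb T}\le39\delta$.

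Define the integer vectors
$$
P_i(y)=\big\lfloor U_i(y)-u_i(y)+\tfrac12\mathbf 1\big\rfloor.
$$
They satisfy $P_i(y+v)=P_i(y)+Mv$ for $v\in\mathbb Z^2$. On $\mathcal G$, the real vector $u_i$ equals $U_i-P_i$ up to the errors just listed. Hence on $\mathcal G$,
$$
c_+=P_3-P_1-P_2,\qquad c_-=P_4-P_1+P_2. \tag{7}
$$

Fix $B\in\mathcal B$, put $A=M^\top BM$, and define
$$
F_i(y)=e\big(w_i^B(y)-\lambda_iP_i(y)^\top BU_i(y)\big).
$$
Replacing $y$ by $y+v$ changes $P_i^\top BU_i$ by $v^\top Ay+v^\top M^\top Bb_i$ plus an integer. So (6) holds.

Since $U_3+U_4=2U_1$ and $U_3-U_4=2U_2$, the function $E$ of Lemma 2 is
$$
E=e\big(w_3^B+w_4^B-w_1^B-w_2^B-(P_3-P_1-P_2)^\top BU_3-(P_4-P_1+P_2)^\top BU_4\big).
$$
It is periodic, because the two integer vectors in parentheses are periodic and $U_3,U_4$ change by integer vectors.

On $\mathcal G$, (4) and (7) put the phase of $E$ within
$$
5\delta+2\cdot6\cdot13\delta+2\cdot6\cdot39\delta=629\delta
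$$
of an integer. Therefore
$$
\|E-1\|_2^2\le4\cdot6\rho+(2\pi\cdot629\delta)^2<\tfrac1{20}.
$$
By Lemma 2, $M^\top BM$ is symmetric.

This holds for every $B\in\mathcal B$. By (S), $H(p)<\infty$ and some entry of $M$ has absolute value at least $H(p)$. Applying (V) to the original randomized policy gives $\bar L(\pi_1)\ge H(p)$. ∎

### A.3 Proof of Theorem 1: Finiteness and Lower Bounds

**Finiteness.** By Arzelà–Ascoli, the $1$-Lipschitz rewards have a finite $\eta/3$-net in the supremum norm. Each observation is uniform, so mollifying the policies changes $J$ by an arbitrarily small amount. Every reward in the net thus has a Lipschitz $\eta/3$-optimal policy. That policy is $\eta$-optimal for all rewards within $\eta/3$. Take the largest of the finitely many Lipschitz constants.

**Part (c).** For $p\le m$, the reward $r_p/(10^6m)$ is $1$-Lipschitz. If $H(p)<\infty$, then Theorem 2(ii) and (iii) give
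$$
\Lambda\big(1/(5\cdot10^8m)\big)\ge H(p).
$$
Take $m=\lfloor n/(5\cdot10^8)\rfloor$ and use the monotonicity of $\Lambda$. The claim follows from Theorem 2(i), applied to the computable function $m\mapsto\max_{n<5\cdot10^8(m+1)}g(n)$.

**Lower bound in (b).** The state is $(x,x',t_1,t_2,t_3)\in\mathbb T^5$. The agents observe $(x,t_1)$, $(x',t_2)$ and $(x+x',t_3)$, and play $u_i\in\Gamma$.

Divide $\mathbb T$ into $n$ equal arcs, and let $j_i\in\{1,\dots,n\}$ index the arc containing $t_i$. Define a score $S$ as follows.

- If $j_1=j_2=j_3$, let $S=\mathbf 1[\|u_1+u_2-u_3\|_{\mathbb T}\le\delta]$. If the common index is $1$, multiply this by $\min\{1,(2-\|u_1-x\|_{\mathbb T}/\delta)_+\}$.
- If $j_2=j_3=j_1+1$, let $S=\mathbf 1[\|2u_1+u_2-u_3\|_{\mathbb T}\le\delta]$.
- Otherwise, let $S=1$.

Let $b(t)$ be the smaller of $1$ and $4n$ times the distance from $t$ to the endpoints of the arcs. The reward
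$$
r=1-b(t_1)b(t_2)b(t_3)(1-S)
$$
is $(12n+10^6)$-Lipschitz. Its value is $1$: agent $i$ multiplies its first observed angle by $2^{j_i-1}$ and rounds down to $\Gamma$.

Suppose $J(\pi)\ge1-\rho/(2n)^3$. Conditional on each $t_i$ lying in the middle half of a prescribed arc, $S>0$ with probability at least $1-\rho$. Let $f_i^j$ be agent $i$'s randomized map when $t_i$ is uniform on the middle half of arc $j$.

Lemma 1 gives a common slope $m_j$ for $f_1^j$ and $f_3^j$. It also gives a common slope $m_j'$ for $2f_1^j$ and $f_3^{j+1}$. By (U), $m_1=1$ and $2m_j=m_j'=m_{j+1}$. So $m_n=2^{n-1}$, and (V) forces the Lipschitz constant of $\pi_1$ to be at least $2^n$.

Rescaling the reward gives $\Lambda(c'n^{-4})\ge2^n$ for an absolute $c'>0$. ∎

### A.4 Proof of Theorem 1: Upper Bounds

Write "poly" for a quantity at most $K\eta^{-K}$. Every choice of constants below is effective. It suffices to lose $O(\eta)$ in value.

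Start with an $\eta$-optimal policy, and write $g_i(s)=\pi_i(\cdot|C_is)$. The Fourier transform of $g_i$ is supported on $\mathcal L_i=C_i^\top\mathbb Z^{d_i}$. Let $V_i$ be the rational span of $\mathcal L_i$.

**Step 1: round the coordinates that can be rounded consistently.** We choose $\chi_1,\dots,\chi_m\in\mathbb Z^d$ and $v_1,\dots,v_m\in\mathbb Q^d$ such that
$$
\chi_j\cdot v_{j'}=\mathbf 1[j=j'],\qquad\text{and for all }i,j:\quad \chi_j\in\mathcal L_i\ \text{ or }\ C_iv_j=0. \tag{8}
$$

For $N=1$, take a basis of $V_1$. For $N=2$, take a basis of $V_1\cap V_2$ and extend it to bases of $V_1$ and of $V_2$. In both cases, take any dual vectors $v_j$.

For $N=3$, take a basis of $V_1\cap V_2\cap V_3$ and extend it to bases of the three pairwise intersections. The vectors added for $V_1\cap V_2$ are independent modulo $V_3$, and all other chosen vectors lie in $V_3$. The same holds for the other pairs. So the whole family is independent, and the dual of a vector added for a pair can be chosen orthogonal to the third space.

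In each case, rescale the $\chi_j$ and their duals so that $\chi_j\in\mathcal L_i$ whenever $\chi_j\in V_i$. This gives (8).

For an integer $n\ge1$ and $\alpha\in[0,1)^m$, put
$$
\sigma_\alpha(s)=s+\frac1n\sum_j\big(\alpha_j-\{n\chi_j\cdot s\}\big)v_j.
$$
By (8), $C_i\sigma_\alpha(s)$ is a function of $C_is$. Hence $g_i\circ\sigma_\alpha$ is a valid policy for agent $i$.

The map $(s,\alpha)\mapsto(\sigma_\alpha(s),(\{n\chi_j\cdot s\})_j)$ is an involution. It is piecewise affine with the same linear part on every piece, so it preserves measure. Thus $\sigma_\alpha(s)$ is uniform when $(s,\alpha)$ is uniform.

Since $\sigma_\alpha$ moves points by $O(1/n)$ and $r$ is $1$-Lipschitz, some $\alpha$ loses only $O(1/n)$. Take $n=\lceil1/\eta\rceil$ and fix such an $\alpha$.

We have $\sigma_\alpha(s+tv_j)=\sigma_\alpha(s)$ outside a set of measure at most $n|t|$. Let $Q$ be a common denominator of the $v_j$. Average each policy over translations by $\sum_jt_jQv_j$, where the $t_j\in\mathbb T$ are independent and have the Fejér density of degree $R'$. Since $\mathbb E\|t_j\|_{\mathbb T}=O(\log R'/R')$, some $R'=\mathrm{poly}$ changes the policies by at most $\eta$ in $L^1$.

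Rename the resulting policies $g_i$. Their spectra lie in
$$
\Sigma_i=\{\xi\in\mathcal L_i:\ |\xi\cdot Qv_j|\le R'\text{ for all }j\}.
$$

If $N\le2$, the span of the $\chi_j$ contains every $V_i$. All elements of $\Sigma_i$ then have size poly. Each policy is a trigonometric polynomial in its observation, of degree poly and with bounded coefficients. This proves (a). From now on, $N=3$.

**Step 2: keep few frequencies.** Replace $r$ by a Fejér mean within $\eta$ of it, whose frequencies $\nu$ satisfy $\|\nu\|_\infty\le R=\mathrm{poly}$. Write $\tilde J$ for the new objective.

Consider solutions of $\xi_1+\xi_2+\xi_3=-\nu$ with $\xi_i\in\Sigma_i$. Once one $\xi_i$ is fixed, at most $(4R'+1)^m$ solutions remain. Indeed, two of them differ by an element of a pairwise intersection, and such an element is determined by its integer inner products with the $Qv_j$.

For bounded functions $\phi_i$ with spectra in $\Sigma_i$, Cauchy–Schwarz therefore gives
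$$
\Big|\int e(\nu\cdot s)\,\phi_1\phi_2\phi_3\,ds\Big|\le(4R'+1)^m\,\|\hat\phi_1\|_\infty\|\phi_2\|_2\|\phi_3\|_2.
$$
This holds first for trigonometric polynomials, and then in general by taking Fejér means. The same bound holds with the indices permuted. So there is $\theta=1/\mathrm{poly}$ such that, among policies with spectra in $\Sigma_i$, changing every Fourier coefficient by at most $2\theta$ changes $\tilde J$ by at most $\eta$.

By Parseval, there are at most $D=\lceil\theta^{-2}\rceil$ frequencies at which some coordinate of $\hat g_i$ has modulus at least $\theta$. Make them the rows of a $D\times d$ matrix $\Theta_i$, padding with zero rows. For an integer $\ell\ge1$ define
$$
\Phi(y)=\prod_{j=1}^D\cos^{2\ell}(\pi y_j),\qquad Z_i=\int\Phi(\Theta_it)\,dt,
$$
$$
\Psi_i(y)=\frac1{Z_i}\int\Phi(y-\Theta_it)\,g_i(t)\,dt=\frac1{Z_i}\sum_{\|\mathbf n\|_\infty\le\ell}\hat\Phi(\mathbf n)\,\hat g_i(\Theta_i^\top\mathbf n)\,e(\mathbf n\cdot y). \tag{9}
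$$
Every coordinate of $\Psi_i$ is nonnegative on all of $\mathbb T^D$. The function $g_i'(s)=\Psi_i(\Theta_is)$ is the convolution of $g_i$ with the probability measure $\mu_i=Z_i^{-1}\Phi(\Theta_it)\,dt$. So $g_i'$ is a policy with spectrum in $\Sigma_i$.

Let $\beta=1/(5\ell D)$, and partition $\mathbb T^D$ into cubes of side $\beta$. Some cube has a preimage under $\Theta_i$ of measure at least $\beta^D$. Translating this preimage shows that $\|\Theta_it\|_{\mathbb T}\le\beta$ on a set of at least that measure. On that set, $\Phi(\Theta_it)\ge1-\pi^2\beta^2\ell D\ge1/2$. Thus $Z_i\ge\beta^D/2$, and
$$
\mu_i\{t:\|\Theta_it\|_{\mathbb T}>\theta/20\}\le2(5\ell D)^D\exp(-\ell\theta^2/50)\le\theta/4
$$
for a suitable $\ell=\mathrm{poly}$.

It follows that $|1-\hat\mu_i(\xi)|\le\theta$ for every row $\xi$ of $\Theta_i$. All other coefficients of $g_i$ are smaller than $\theta$. So the convolution changes each coefficient by at most $2\theta$, and $|\tilde J(g')-\tilde J(g)|\le\eta$.

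**Step 3: make the frequencies small.** We seek integer matrices $X_i$ such that $\Theta_i'=X_iC_i$ satisfies
$$
\sum_i\Theta_i'^\top\mathbf n_i=\sum_i\Theta_i^\top\mathbf n_i
\quad\text{whenever }\ \max_i\|\mathbf n_i\|_\infty\le\ell\ \text{ and }\ \Big\|\sum_i\Theta_i^\top\mathbf n_i\Big\|_\infty\le R. \tag{10}
$$
This is a linear system in poly unknowns. Its coefficients and right sides have size poly, and $\Theta'=\Theta$ solves it.

We use the following consequence of the bound of von zur Gathen and Sieveking (1978). If a system of linear equations in $q$ unknowns has integer data bounded by $b\ge2$ and has an integer solution, then it has one with entries at most $(qb)^{O(q)}$ in absolute value. The number of equations does not matter. So we may take the entries of the $X_i$ to be at most $\exp(\mathrm{poly})$.

For $u\in\mathbb T^d$ define
$$
g_i^u(s)=\Psi_i\big(\Theta_i's+(\Theta_i-\Theta_i')u\big).
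$$
This is a nonnegative function of $C_is$. In the sum of its coordinates, only the terms of (9) with $\Theta_i^\top\mathbf n=0$ remain. For these terms, (10) gives $\Theta_i'^\top\mathbf n=0$. So the sum equals $Z_i^{-1}\sum_{\Theta_i^\top\mathbf n=0}\hat\Phi(\mathbf n)=1$, and $g^u$ is a policy.

Expand $\tilde J(g^u)$ using (9), and integrate over $s$ and $u$. The term indexed by $(\nu,\mathbf n_1,\mathbf n_2,\mathbf n_3)$ survives exactly when
$$
\sum_i\Theta_i'^\top\mathbf n_i=-\nu\qquad\text{and}\qquad\sum_i(\Theta_i-\Theta_i')^\top\mathbf n_i=0.
$$
By (10), this is equivalent to $\sum_i\Theta_i^\top\mathbf n_i=-\nu$. These are exactly the terms that survive in $\tilde J(g')$. Hence $\int\tilde J(g^u)\,du=\tilde J(g')$, and some $u$ loses nothing.

That policy is a bounded trigonometric polynomial of degree $\exp(\mathrm{poly})$ in each observation. So it is $\exp(\mathrm{poly})$-smooth, which proves (b). ∎

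### A.5 Proofs of the Remaining Results

**Proof of Corollary 3.** Let $J_p^*$ be the optimal value for $r_p$. It equals $1$ if $p\in\mathcal H$, and is at most $0.998$ otherwise. This proves the first claim.

For the second, add an angle $t$ that every agent observes. Let $\psi_p(t)$ be the distance from $t$ to the complement of the arc $(2^{-p},2^{1-p})$. The reward
$$
r=\sum_{p\ge1}\frac{\psi_p(t)\,r_p}{2\cdot10^6p}
$$
is computable and $1$-Lipschitz. Its value is $J^*=\sum_p\omega_pJ_p^*$ for explicit positive rationals $\omega_p$.

Each $J_p^*$ can be approximated from below, uniformly in $p$, by enumerating deterministic policies that are constant on the cells of a rational grid. If $J^*$ were computable, the identity
$$
\omega_pJ_p^*=J^*-\sum_{p'\ne p}\omega_{p'}J_{p'}^*
$$
would also give approximations from above. This contradicts the first claim. ∎

**Proof of Corollary 4.** Under the noise, the first agent effectively plays the convolution $\tilde\pi_1$ of its policy with the noise distribution. A shift by $t\mathbf e_j$ changes that distribution by at most $2t/\epsilon$ in $L^1$. So $\bar L(\tilde\pi_1)\le2/\epsilon<H(p)$, and Theorem 2(iii) applies. ∎

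**Proof of Theorem 5.** Represent agent $i$'s policy by the kernel
$$
\prod_{t\le T}\pi_{i,t}(a_{i,t}\mid o_{i,1:t},a_{i,1:t-1}).
$$
The kernels obtained in this way are exactly the *causal* ones: for each $t$, the marginal on the first $t$ actions depends only on the first $t$ observations.

Multiply the total reward by the initial and transition densities. The expected return becomes a one-step objective on $\mathbb T^{dT}$, with block-diagonal sensors $C_i^{\oplus T}$. Its reward is nonnegative, and its supremum and Lipschitz constant are polynomial in $L$. After rescaling, Appendix A.4 applies. It remains to check that the construction preserves causality.

In Step 1, use a separate copy of the $\chi_j$ and $v_j$ in each time block. Then $\sigma_\alpha$ acts on each block separately, so it preserves causality. Averaging over translations also preserves causality. This covers the rest of Step 1 and all of Step 2.

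In Step 3, add the following equations to (10). Whenever $\|\mathbf n\|_\infty\le\ell$ and a coordinate of $\Theta_i^\top\mathbf n$ vanishes, the same coordinate of $\Theta_i'^\top\mathbf n$ must vanish. The system remains solvable with the same size bound.

By (9) and the causality of $g_i$, the marginal of $\Psi_i$ on the first $t$ actions involves only those $\mathbf n$ for which $\Theta_i^\top\mathbf n$ vanishes after block $t$. The new equations therefore make $g_i^u$ causal.

Finally, the Lipschitz bound gives a computable grid to which observations can be rounded with loss at most $\eta$. Among policies on that grid, one of the finitely many deterministic ones is optimal. Each can be evaluated by numerical integration. For the discounted problem, first choose $T$ with $\gamma^T/(1-\gamma)\le\eta$. ∎

**Proof of Theorem 6.** Each activation pattern of the network occupies a convex set. Along an axis-parallel segment, the logits are therefore continuous and affine on at most $2^n$ intervals.

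On each interval, every softmax coordinate is log-concave, hence unimodal, and so has variation at most $2$. Closing the segment into a circle adds an $\ell_1$ jump of at most $2$. For a function of variation $V$ on $\mathbb T$, translation by $t$ changes it by at most $Vt$ in $L^1$. Thus
$$
\bar L(\pi_1)\le2|\mathcal A_1|2^n+2\le4|\mathcal A_1|2^n,
$$
and Theorem 2(iii) gives the bound. ∎
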